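\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill \rule{0.5em}{0.5em}}

\begin{document}

\title{A Random-Parent Control Framework for Time-Varying Formations over Jointly Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how slowly a switching network may complete its directed spanning trees if exponentially unstable linear agents are to reach a feasible time-varying formation from relative outputs. The agents are identical, stabilizable and detectable. They know their model, share a clock, and suffer exponentially decaying perturbations. One randomized controller, with no messages and no global knowledge of the network, achieves the formation exponentially with probability one whenever the sufficiently lasting edges in each window $[t,t+W(t)]$ contain a spanning tree, where $W(t)=o(t/\ln\ln t)$. The root may keep changing, but the switching must not depend on the random choices. On a fixed digraph with a spanning tree, convergence is sure. The threshold is sharp: for exponentially unstable agents and $W(t)=\kappa t/\ln\ln t$, $\kappa>0$, no controller based on relative measurements has this guarantee once the network is large enough. Deterministic controllers already fail for four agents and a long enough constant window.
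\end{abstract}

\begin{IEEEkeywords}
Formation control, directed graphs, multi-agent systems, switching networks, randomized control.
\end{IEEEkeywords}

\section{Introduction}
Groups of vehicles or robots are often required to hold a moving geometric pattern while each member senses only a few others \cite{oh}. For linear agents this task is formalized by the time-varying formation (TVF) and time-varying formation tracking (TVFT) problems \cite{dong,yue}. Classical designs tune their gains with Laplacian eigenvalues, which no single agent knows. On fixed digraphs, adaptive gains remove this requirement \cite{li,lv}. In particular, Yue, Baldi, Cao, Li and De Schutter \cite[Theorem 1]{yue} solve the TVF problem by adapting the weights of a directed spanning tree (DST). Their tree is fixed and known, full relative states are measured, and parents need data from their children. For relative outputs without exchange of controller states, the recent design in \cite{stoorvogel} assumes a fixed digraph and minimum-phase, left-invertible agents of relative degree one.

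When links come and go, the natural hypothesis is that the edges collected over a time window contain a DST. With bounded windows this suffices for integrators \cite{moreau,ren}. Exponentially unstable agents are harder, since they drift apart while a tree is being completed. The leaderless result in \cite{wang} and the leader-following result in \cite{chen} allow instability only below a bound set by the switching topology. The method of \cite{xu} uses a leader and exchanges reachability information. The observers of \cite{mitra} tolerate unstable dynamics and growing windows, but they exchange freshness indices over jointly strongly connected graphs. None of these works covers arbitrary instability together with a changing root, or finds how fast the window may then grow.

The main contribution of this paper is an answer to both questions, for identical agents with a known model, a common clock and exponentially decaying perturbations. Theorem~\ref{thm:main} gives one randomized output-feedback controller that achieves any feasible TVF of stabilizable and detectable agents, with probability one, for all windows $o(t/\ln\ln t)$. The switching is assumed independent of the random choices. The controller knows no tree, no window and no bound on the network size. On fixed digraphs it converges surely, so the solvability statement of \cite[Theorem 1]{yue} is a special case. Theorem~\ref{thm:neg} shows that, for exponentially unstable agents with relative measurements only, $o(t/\ln\ln t)$ cannot be replaced by $O(t/\ln\ln t)$ and randomization cannot be dropped.

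Several ingredients are borrowed. Copying a random neighbor is the voter model \cite{holley}; see \cite{shi} for its finite-time consensus property. Max and min updates appear in \cite{cortes,minmax}, the spreading argument for sequences of rooted graphs in \cite{cao}, and the alternation of estimation and control in \cite{miller}. Our lower bound adapts the indistinguishability argument and the graphs of F\"ugger, Nowak and Schwarz \cite{fns}, who bound the contraction rates of deterministic consensus algorithms. The use of coin flips to overcome an agreement impossibility goes back to \cite{benor}. To our knowledge, the solvability result for changing roots and the threshold $t/\ln\ln t$ are new.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:tvf} constructs the controller, and Section~\ref{sec:neg} proves the converse results. Leaders are treated in Section~\ref{sec:tvft}, followed by examples and conclusions in Sections~\ref{sec:ex} and~\ref{sec:con}.

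\section{Preliminaries and Problem Statement}\label{sec:pre}
\subsection{Notations}
We write $\mathcal I_N=\{1,\dots,N\}$ and $\mathbf I$ for an identity matrix. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector. Maxima and minima of vectors are entrywise. The exponent of a signal $f$ is $\chi(f)=\limsup_{t\to\infty}t^{-1}\ln\|f(t)\|$. We put
\begin{equation}
\varphi(t)=t/\ln\ln t,\qquad t\ge16,
\end{equation}
which is increasing and satisfies $15<\varphi(t)<t$. `N-S' abbreviates `necessary and sufficient'.

\subsection{Graph Theory}
In a digraph on $\mathcal I_N$, the edge $j\to i$ makes $j$ an in-neighbor of $i$. A \emph{root} is a node with a directed path to every other node, so a digraph has a DST exactly when it has a root. A \emph{graph signal} $\mathcal G(t)$, $t\ge0$, is a family of digraphs in which each edge is present on a measurable set of times. No dwell time is imposed. For $\delta>0$, the digraph $\mathcal G_\delta[t_1,t_2]$ consists of the edges that are present for a total time of at least $\delta$ within some unit subinterval of $[t_1,t_2]$.

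\begin{definition}\label{def:root}
A graph signal is \emph{jointly rooted with window} $W(\cdot)\ge1$ if, for some $\delta>0$ and all large $t$, the digraph $\mathcal G_\delta[t,t+W(t)]$ has a DST. A nonempty set $\mathcal R$ is a \emph{permanent root set} if, for all large $t$, every node of $\mathcal R$ is a root of this digraph and no edge of $\mathcal G(t)$ enters $\mathcal R$ from outside.
\end{definition}

A constant $W$ gives the usual uniform joint connectivity. In a fixed digraph with a DST, the set of all roots is a permanent root set.

\subsection{Problem Statement}
Consider $N\ge2$ agents
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i+w_i,\qquad i\in\mathcal I_N,
\end{equation}
with $x_i\in\mathbb R^n$. The formation is given by locally absolutely continuous offsets $h_i(t)$. Let $d_i=x_i-h_i$, and let $E(t)=\max_{i,j}\|d_i(t)-d_j(t)\|$ be the formation error. While the edge $j\to i$ is present, agent $i$ measures
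\begin{equation}\label{meas}
y_{ij}=C(d_j-d_i)+\nu_{ij}.
\end{equation}
The perturbations are measurable and satisfy
\begin{equation}\label{decay}
\|w_i(t)\|\le De^{-\lambda t},\qquad\|\nu_{ij}(t)\|\le De^{-\lambda t}
\end{equation}
for some unknown $D\ge0$ and $\lambda>0$.

Throughout, the formation is \emph{feasible}: each agent has a locally integrable feedforward input $v_i(t)$ such that
\begin{equation}\label{feas}
Ah_i+Bv_i-\dot h_i=f(t),\qquad i\in\mathcal I_N,
\end{equation}
with $f$ independent of $i$. Equivalently, the inputs $v_i$ keep the unperturbed agents in formation if they start in it.

\begin{definition}[Admissible controller]\label{def:adm}
A controller may use a random seed, which may be shared by the agents. For each seed, the input of an agent and any messages it sends along its outgoing edges are causal functions of time and of what it has received: its in-neighbor sets, its measurements (\ref{meas}), and incoming messages. The network, and each agent driven by given in-neighbor signals, must have a unique solution on every interval $[0,t]$, measurable in the seed.
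\end{definition}

Graph signals and perturbations are nonrandom, and probabilities refer to the seed. Messages and shared randomness are allowed only to strengthen the converse results.

\begin{definition}[Robust TVF]\label{def:tvf}
An admissible controller achieves \emph{robust TVF for the window} $W$ if $E(t)\to0$ with probability one, for every graph signal jointly rooted with window $W$, every initial state, and all perturbations of the form (\ref{decay}).
\end{definition}

Our goal is to find the windows for which robust TVF is possible in networks of every size.

\section{Random-Parent Distributed TVF}\label{sec:tvf}
We work under two assumptions.

\begin{assumption}\label{as:sd}
$(A,B)$ is stabilizable and $(A,C)$ is detectable.
\end{assumption}

\begin{assumption}\label{as:w}
The graph signal is jointly rooted with some window $W(t)=o(\varphi(t))$.
\end{assumption}

Let $-\lambda_0<0$ be the largest real part of an uncontrollable or unobservable eigenvalue of $A$, with $\lambda_0=\infty$ if there is none. Choose a full row rank matrix $\Pi$ whose kernel is the spectral subspace of the eigenvalues with real part at most $-\lambda_0$. (If this is all of $\mathbb R^n$, then $u_i=v_i$ already gives the conclusions below.) Define $A_+$ by $\Pi A=A_+\Pi$ and put $B_+=\Pi B$. By the Hautus test $(A_+,B_+)$ is controllable, so
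\begin{equation}\label{P}
P=\int_0^1e^{-A_+s}B_+B_+^Te^{-A_+^Ts}\,ds>0.
\end{equation}
Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the unobservable subspace. Put $A_o=V^TAV$ and $H(s)=CVe^{A_os}$. The pair $(A_o,CV)$ is observable. The unobservable subspace is $A$-invariant and lies in $\ker C\cap\ker\Pi$, hence
\begin{equation}\label{HV}
Ce^{As}=H(s)V^T,\qquad\Pi VV^T=\Pi.
\end{equation}

The proposed input is $u_i=v_i+\mu_i$, where $\mu_i=0$ before $\tau_0=16$ and is generated as follows afterwards.

\emph{Schedule.} Epoch $k\ge0$ is the interval $[\tau_k,\tau_{k+1})$. It consists of three \emph{phases}. Each phase consists of $q_k=\lfloor\log_2\varphi(\tau_k)\rfloor$ \emph{rounds} of lengths $2,4,\dots,2^{q_k}$, in this order. The epoch length $\Delta_k=3(2^{q_k+1}-2)$ therefore satisfies
\begin{equation}\label{Delta}
\varphi(\tau_k)\le\Delta_k\le6\varphi(\tau_k),\qquad\tau_{k+1}\le7\tau_k.
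\end{equation}

\emph{Observation.} Consider a round $[t',t''+1)$ of epoch $k$. On $[t',t'')$ every agent applies $\mu_i=0$. Let $\Omega_{ij}$ be the set of $s\in[0,t''-t')$ for which $j\to i$ is present at time $t'+s$. Agent $i$ computes $G_{ij}=\int_{\Omega_{ij}}H(s)^TH(s)\,ds$ and \emph{accepts} the edge if
\begin{equation}\label{accept}
G_{ij}\ge e^{-(2\|A\|+1)\Delta_k}\,\mathbf I.
\end{equation}
The set $S_i$ contains $i$ and its accepted in-neighbors. Put $\hat z_{ii}=0$ and, for the other $j\in S_i$,
\begin{equation}\label{est}
\hat z_{ij}=e^{-A_+(t'-\tau_k)}\Pi VG_{ij}^{-1}\!\int_{\Omega_{ij}}\!H(s)^Ty_{ij}(t'+s)\,ds.
\end{equation}

\emph{Selection.} Agent $i$ chooses the correction
\begin{equation}\label{rule}
\psi_i=\begin{cases}
\max_{j\in S_i}\hat z_{ij},&\text{in phase 1},\\
\min_{j\in S_i}\hat z_{ij},&\text{in phase 2},\\
\hat z_{ij_i},&\text{in phase 3}.
\end{cases}
\end{equation}
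Here the \emph{parent} $j_i$ is uniform on $S_i$, independently over agents and rounds.

\emph{Steering.} For $s\in[0,1)$, agent $i$ applies
\begin{equation}\label{steer}
\mu_i(t''+s)=B_+^Te^{-A_+^Ts}P^{-1}e^{A_+(t''-\tau_k)}\psi_i.
\end{equation}
Each steering input is determined by earlier data, so the controller is admissible.

\begin{remark}
Averaging reduces disagreement by a factor that instability can outrun. The rules (\ref{rule}) instead remove it completely from time to time. Phases 1 and 2 do so when the roots are permanent, and phase 3 does so by chance when they are not. The doubling round lengths make knowledge of $W$ unnecessary.
\end{remark}

\subsection{Technical lemmas}
\begin{lemma}[Rooted rounds]\label{lem:rounds}
Under Assumptions \ref{as:sd} and \ref{as:w}, fix an integer $b\ge1$. For all large $k$, in each of the last $b$ rounds of each phase of epoch $k$, every edge of $\mathcal G_\delta[t',t'+W(t')]$ is accepted.
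\end{lemma}

\begin{proof}
There is $\gamma>0$ such that $\int_\Omega\|H(s)\zeta\|^2ds\ge\gamma$ for all unit vectors $\zeta$ and all $\Omega\subset[0,1]$ of measure at least $\delta$. Otherwise, compactness of the sphere would give one unit vector $\zeta$ and a sequence of such sets along which the integral tends to zero. But $H(\cdot)\zeta$ is analytic and not identically zero. So for some $\epsilon>0$, its norm is below $\epsilon$ only on a subset of $[0,1]$ of measure less than $\delta/2$. Each integral is then at least $\epsilon^2\delta/2$, a contradiction.

The last $b$ rounds are longer than $2^{-b}\varphi(\tau_k)$. By (\ref{Delta}), $\varphi(t')\le7\varphi(\tau_k)$, so $W(t')=o(\varphi(\tau_k))$ uniformly over the epoch. Hence $t'+W(t')\le t''$ for large $k$. Now $H(s_0+s)=H(s)e^{A_os_0}$, and $\|e^{A_os_0}\zeta\|\ge e^{-\|A\|\Delta_k}\|\zeta\|$ for $0\le s_0\le\Delta_k$. Each edge in question thus has $G_{ij}\ge\gamma e^{-2\|A\|\Delta_k}\mathbf I$. This implies (\ref{accept}) once $e^{-\Delta_k}\le\gamma$.
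\end{proof}

To each round we attach an \emph{ideal map} $F$ on tuples $z=(z_1,\dots,z_N)$. According to the phase, $F(z)_i$ equals $\max_{j\in S_i}z_j$, $\min_{j\in S_i}z_j$ or $z_{j_i}$. These maps are nonexpansive in $\|\cdot\|_\infty$ and do not increase the \emph{spread} $\max_{i,j}\|z_i-z_j\|_\infty$. Consecutive rounds are \emph{merging} if the composition of their ideal maps sends every tuple to one of zero spread. An epoch that contains merging rounds is itself merging. The sets $S_i$ depend only on the graph signal, so merging depends only on that signal and on the random parents.

Define $Z(t)=\max_{i,j}\|\Pi(d_i(t)-d_j(t))\|$ and $D_k=De^{-\lambda\tau_k}$.

\begin{lemma}[Error over one epoch]\label{lem:epoch}
Under Assumption \ref{as:sd}, there is $c>0$, depending only on $A,B,C,\Pi,V$, such that throughout epoch $k$
\begin{equation}\label{ep1}
Z(t),\ \|\mu_i(t)\|\le e^{c\Delta_k}\big(Z(\tau_k)+D_k\big).
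\end{equation}
If the epoch is merging, then also
\begin{equation}\label{ep2}
Z(\tau_{k+1})\le e^{c\Delta_k}D_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $X\lesssim Y$ if $X\le e^{c\Delta_k}Y$ for a constant $c$ of the stated kind. Since $\Delta_k\ge1$, the following are all $\lesssim1$: model constants, $\Delta_k$, the norms of $e^{As}$ and $e^{A_+s}$ for $|s|\le\Delta_k$, and $\|G_{ij}^{-1}\|$ for accepted edges.

Let $\dot{\bar d}=A\bar d+f$, $\bar d(0)=0$, and $\xi_i=d_i-\bar d$. By (\ref{feas}),
\begin{equation}\label{xi}
\dot\xi_i=A\xi_i+B\mu_i+w_i.
\end{equation}
On the epoch put $z_i(t)=e^{-A_+(t-\tau_k)}\Pi\xi_i(t)$, so that
\begin{equation}\label{zdot}
\dot z_i=e^{-A_+(t-\tau_k)}(B_+\mu_i+\Pi w_i).
\end{equation}
During observation all $\mu_i$ vanish. By (\ref{HV}) and (\ref{xi}), $y_{ij}(t'+s)$ differs from $H(s)V^T(\xi_j(t')-\xi_i(t'))$ by a vector of norm $\lesssim D_k$. Substituting in (\ref{est}) gives
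\begin{equation}\label{esterr}
\|\hat z_{ij}-(z_j(t')-z_i(t'))\|\lesssim D_k,\qquad j\in S_i.
\end{equation}
Each rule in (\ref{rule}) is nonexpansive and commutes with adding a common vector to its arguments. Hence $\|z_i(t')+\psi_i-F(z(t'))_i\|_\infty\lesssim D_k$. By (\ref{P}) and (\ref{zdot}), the input (\ref{steer}) adds exactly $\psi_i$ to $z_i$. Therefore
\[
\|z(t''+1)-F(z(t'))\|_\infty\lesssim D_k.
\]
The ideal maps are nonexpansive, so these errors at most add up over the $3q_k\le\Delta_k$ rounds. At the end of every round, $z$ is thus within $\lesssim D_k$ of the composed ideal maps applied to $z(\tau_k)$.

In a merging epoch the final spread is consequently $\lesssim D_k$, which gives (\ref{ep2}). In any epoch the spread at the start of each round is $\lesssim Z(\tau_k)+D_k$. By (\ref{esterr}), (\ref{rule}) and (\ref{steer}), the same bound holds for $\psi_i$ and $\mu_i$. Integrating (\ref{zdot}) extends it to $Z(t)$.
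\end{proof}

\begin{lemma}[Gaps between merging epochs]\label{lem:gap}
Let $g_k$ be the least positive integer such that epoch $k-g_k$ is merging. Under Assumptions \ref{as:sd} and \ref{as:w}, with probability one, $g_k$ exists for all large $k$ and $g_k=o(\ln k)$. If there is a permanent root set, then $g_k=1$ for all large $k$, whatever parents are drawn.
\end{lemma}

\begin{proof}
Take $b=N(N-1)$ consecutive rounds of phase 3, in each of which the accepted edges contain a DST. Some node $o$ is a root in at least $N-1$ of them. Put $I_0=\{o\}$, and let $I_l$ be the set of agents whose set $S_i$ in the $l$th round meets $I_{l-1}$. Since $i\in S_i$, we have $I_{l-1}\subset I_l$. The inclusion is strict when $o$ is a root in that round and $I_{l-1}\ne\mathcal I_N$. Thus $I_b=\mathcal I_N$.

With probability at least $p_N=N^{-Nb}$, every $i\in I_l$ draws its parent from $I_{l-1}$ in round $l$, for all $l$. The composed ideal map then gives every agent the value $z_o$, so the $b$ rounds are merging. By Lemma~\ref{lem:rounds}, for each $m$, every late epoch contains $m$ disjoint groups of this kind. It fails to merge with probability at most $(1-p_N)^m$. The failure probability of epoch $k$ therefore tends to zero.

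Fix $\epsilon>0$. For large $k$, each of the $\lceil\epsilon\ln k\rceil$ epochs preceding $k$ fails with probability at most $e^{-2/\epsilon}$. By independence, all of them fail with probability at most $k^{-2}$. The Borel--Cantelli lemma gives $g_k\le\lceil\epsilon\ln k\rceil$ for all large $k$, almost surely. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves the first claim.

Now let $\mathcal R$ be a permanent root set. In a late epoch, no accepted edge enters $\mathcal R$. By Lemma~\ref{lem:rounds}, each phase has $N-1$ rounds in which all nodes of $\mathcal R$ are roots. Follow one coordinate under the ideal maps, and let $\theta$ be its initial maximum over $\mathcal R$.

In phase 1 this maximum stays equal to $\theta$. The set of agents with value at least $\theta$ meets $\mathcal R$, never shrinks, and grows in each of those $N-1$ rounds until it is $\mathcal I_N$. So phase 1 ends with all values at least $\theta$, and equal to $\theta$ on $\mathcal R$. In phase 2 no value drops below $\theta$, and the set of agents with value $\theta$ grows to $\mathcal I_N$ in the same way. The epoch is merging.
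\end{proof}

\subsection{Main result}
Algorithm~\ref{alg} collects the design. It involves none of $N$, $W$, $\delta$, $D$ and $\lambda$.

\begin{algorithm}\caption{TVF Controller of Agent $i$}\label{alg}
\begin{enumerate}
\item Compute $\Pi$, $A_+$, $B_+$, $P$, $V$ and $H$ from $(A,B,C)$, and apply $u_i=v_i+\mu_i$.
\item In each round, keep $\mu_i=0$ until one time unit remains. Form $S_i$ by (\ref{accept}) and the estimates (\ref{est}).
\item Select $\psi_i$ by (\ref{rule}) and apply (\ref{steer}) during the last time unit.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main result for TVF]\label{thm:main}
Let Assumptions \ref{as:sd} and \ref{as:w} and the feasibility condition (\ref{feas}) hold, and let all agents run Algorithm~\ref{alg}. With probability one, for all initial states and all perturbations satisfying (\ref{decay}),
\begin{equation}\label{rate}
\chi(E)\le-\min\{\lambda,\lambda_0\},\qquad\chi(\mu_i)\le-\lambda.
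\end{equation}
On the same event, if $D=0$ then all $\mu_i$ vanish after a finite time, and if moreover $\lambda_0=\infty$ then so does $E$. When there is a permanent root set, these conclusions hold for every choice of parents.
\end{theorem}

\begin{proof}
We first relate the epoch number to time. By (\ref{Delta}), $\ln\tau_k\le2k+3$. Also $\tau_{j+1}/\tau_j\ge1+1/\ln\ln\tau_j$, and $\ln(1+x)\ge x/2$ on $[0,1]$. Hence
\[
\frac{k}{2\ln(2k+3)}\le\ln\tau_k\le2k+3,
\]
and so $\ln\ln\tau_k/\ln k\to1$.

Work on the event $g_k=o(\ln k)$ of Lemma~\ref{lem:gap}, which does not depend on the initial state or the perturbations. Put $k'=k-g_k$. By (\ref{Delta}),
\begin{equation}\label{key}
\frac{\tau_{k+1}-\tau_{k'}}{\tau_k}\le\frac{6(g_k+1)}{\ln\ln\tau_k}\longrightarrow0.
\end{equation}
Apply (\ref{ep2}) to epoch $k'$ and (\ref{ep1}) to epochs $k'+1,\dots,k$, using the continuity of $Z$. For $t$ in epoch $k$ this yields
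\[
Z(t),\ \|\mu_i(t)\|\le(g_k+1)\,e^{c(\tau_{k+1}-\tau_{k'})}De^{-\lambda\tau_{k'}}.
\]
By (\ref{key}), the right-hand side is $De^{-\lambda t+o(t)}$. Thus $\chi(Z)\le-\lambda$ and $\chi(\mu_i)\le-\lambda$, and both signals are eventually zero if $D=0$.

If $\lambda_0=\infty$, then $\Pi$ is invertible and we are done. Otherwise, project the equation for $\xi_i-\xi_j=d_i-d_j$ given by (\ref{xi}) onto $\ker\Pi$, along the complementary spectral subspace. The projected system has eigenvalues with real parts at most $-\lambda_0$ and an input of exponent at most $-\lambda$. By variation of constants, its state has exponent at most $-\min\{\lambda,\lambda_0\}$. The complementary component is bounded by a multiple of $Z$, and (\ref{rate}) follows. The last statement follows from the second part of Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}\label{rem:source}
The setting of \cite[Theorem 1]{yue} has $C=\mathbf I$, $D=0$, a fixed digraph and a local feedback $K_0x_i+K_1d_i$. To keep this feedback, replace $A$ by $A+B(K_0+K_1)$ and take $v_i=-K_1h_i$. Then (\ref{feas}) asks that $(A+BK_0)h_i-\dot h_i$ be independent of $i$, which is the feasibility condition of \cite{yue}. Theorem~\ref{thm:main} gives sure exponential convergence, without a known tree and without data from out-neighbors.
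\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a solvability result. The controller relies on an exact model and a common clock. Its observation intervals grow and $p_N$ is very small, so transients can be large. No tolerance of persistent noise is claimed, in contrast with the fixed-graph design of \cite{stoorvogel}. For changing roots and exponentially unstable agents, Theorem~\ref{thm:neg}(ii) below excludes such tolerance in general.
\end{remark}

\section{Limits of Distributed TVF}\label{sec:neg}
The results of this section apply to every admissible controller. It may know $N$ and $W$, send messages, and measure full relative states. We take $\nu_{ij}=0$, and call a graph signal together with the disturbances $w_i$ a \emph{scenario}.

\subsection{Auxiliary graphs and technical lemma}
Let $N\ge4$ and $\{i,j,l\}=\{1,2,3\}$. The \emph{sweep} $\Sigma_i$ of length $L$ consists of $N-2$ equal slots. The first slot has the two edges $N\to j$ and $N\to l$. The remaining slots have one edge each, in the order
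\[
N-1\to N,\quad\dots,\quad4\to5,\quad i\to4.
\]
For $N=4$ only $i\to4$ remains in this list. The edges of $\Sigma_i$ form a DST rooted at $i$. They appear in reverse order, so information advances one hop per sweep. This is a continuous-time variant of the graphs in \cite{fns}.

\begin{lemma}[Hidden disturbance]\label{lem:chain}
Let $\sigma\ge0$, $L>0$, $\eta\in\mathbb R^n$, let $r\ge1$ be an integer, and put $\sigma'=\sigma+1+r(N-3)L$. There is a list of $2^{r+1}$ scenarios on $[\sigma,\sigma')$ with the following properties.
\begin{enumerate}
\item Each has no edges on $[\sigma,\sigma+1)$ and then runs $r(N-3)$ sweeps of length $L$. Its only disturbance, if any, is $w_1(t)=e^{A(t-\sigma)}\eta$ on $[\sigma,\sigma+1)$.
\item For every admissible controller, seed, initial state and scenario on $[0,\sigma)$, some member of the list yields
\begin{equation}\label{lower}
E(\sigma')\ge2^{-(r+1)}\|e^{A(\sigma'-\sigma)}\eta\|.
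\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in the appendix.
\end{proof}

\subsection{Main result}
\begin{theorem}[Main converse result]\label{thm:neg}
Let $A$ have an eigenvalue with real part $a>0$, and let $\kappa,\lambda,\beta,p>0$. In each case below, for every admissible controller and every initial state, there is a scenario that is jointly rooted with window $W$ and has the stated properties.
\begin{enumerate}
\item[(i)] For $N\ge3+2(2+\lambda/a)^2/\kappa$ and $W(t)=\kappa\varphi(t)$ for large $t$: $\|w_i(t)\|\le e^{-\lambda t}$, and $\limsup_{t\to\infty}E(t)=\infty$ with probability one.
\item[(ii)] For $N=4$ and a constant $W$ depending only on $a,\beta$: $\|w_i(t)\|\le(1+t)^{-\beta}$, and $\limsup_{t\to\infty}E(t)=\infty$ with probability one.
\item[(iii)] For $N=4$ and a constant $W$ depending only on $a,p$: $\|w_i(t)\|\le e^{-\lambda t}$, and $\limsup_{t\to\infty}\mathbb E[E(t)^p]=\infty$. In particular, no deterministic controller achieves robust TVF for this window.
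\end{enumerate}
\end{theorem}

\begin{proof}
Take a real vector $\eta$ that is not orthogonal to a left eigenvector of the given eigenvalue. Then $\|e^{At}\eta\|\ge c_0e^{at}$ for $t\ge0$, with $c_0>0$. Scale $\eta$ so that $e^{\|A\|+\lambda}\|\eta\|\le1$.

We concatenate stages $[\sigma_s,\sigma_{s+1})$, each taken from the list of Lemma~\ref{lem:chain} with parameters $r_s,L_s,\eta_s$. There are no edges or disturbances before the first stage. All slots will last at least one time unit, so $\mathcal G_1[t_1,t_2]$ has a DST whenever $[t_1,t_2]$ contains a sweep. For $t$ in stage $s$, a sweep is contained in
\begin{equation}\label{window}
\big[t,\ t+1+2\max\{L_s,L_{s+1}\}\big].
\end{equation}

\emph{Common step for (i) and (ii).} Put $r_s=\lfloor\log_2s\rfloor$ for $s\ge2$, so that list $s$ has at most $2s$ members. Let $b_s$ be the right-hand side of (\ref{lower}) in stage $s$. Draw one member from each list, uniformly and independently.

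Fix the seed. Given the earlier draws, the event $E(\sigma_{s+1})\ge b_s$ has probability at least $1/(2s)$. The probability that it never occurs from stage $s_1$ on is at most $\prod_{s\ge s_1}(1-\frac1{2s})=0$. Thus, for every seed, it occurs infinitely often for almost all sequences of draws. By Fubini's theorem, there is one sequence of draws for which it occurs infinitely often for almost all seeds. This is a nonrandom scenario. It remains to arrange $b_s\to\infty$ and to check the window and the disturbance.

\emph{Case (i).} Put $R=2+\lambda/a$, $\sigma_s=R^s$, $\eta_s=e^{-\lambda\sigma_s}\eta$ and
\[
L_s=\frac{\sigma_{s+1}-\sigma_s-1}{r_s(N-3)}.
\]
Start at an index $s\ge2$ from which on $L_s\ge N-2$. The scaling of $\eta$ gives $\|w_1(t)\|\le e^{-\lambda t}$. Since $a(R-1)-\lambda=a$, we have $b_s\ge c_0e^{a\sigma_s}/(2s)\to\infty$. The length of (\ref{window}) is at most
\[
1+\frac{2R^2t}{r_s(N-3)}\le1+\frac{\kappa t}{r_s}.
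\]
As $r_s/\ln\ln t\to1/\ln2>1$, this is below $\kappa\varphi(t)$ for large $t$.

\emph{Case (ii).} Take a constant $L_s=L\ge2$ with $aL>2\beta+1$, and $W=1+2L$. Put $\sigma_2=0$ and $\eta_s=(2+\sigma_s)^{-\beta}\eta$, so that $\|w_1(t)\|\le(1+t)^{-\beta}$. Here $\sigma_s=O(s^2)$ and $e^{aLr_s}\ge(s/2)^{aL}$. Hence $b_s$ is at least a positive multiple of $s^{aL-2\beta-1}$, which tends to infinity.

\emph{Case (iii).} Take a constant $L\ge2$ with $e^{apL}>2^{p+1}$, and $W=1+2L$. Put $\sigma_1=0$. Suppose that the scenario is fixed up to $\sigma_s$, and let $\eta_s=e^{-\lambda\sigma_s}\eta$. For each seed, the sum of $E(\sigma')^p$ over the list is at least the $p$th power of the bound (\ref{lower}). Taking expectations, some member satisfies
\[
\mathbb E[E(\sigma')^p]\ge2^{-(r+1)(p+1)}\big(c_0e^{-\lambda\sigma_s}\big)^pe^{aprL}.
\]
Choose $r$ so that this exceeds $s$, append that member, and continue from $\sigma_{s+1}=\sigma'$.
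\end{proof}

\begin{corollary}[N-S condition for robust TVF]\label{cor:ns}
Let $A$ have an eigenvalue with positive real part, and let $W\ge1$ be such that $W(t)/\varphi(t)$ has a limit in $[0,\infty]$. Robust TVF for the window $W$ is achievable for every $N$ and every feasible formation if and only if Assumption~\ref{as:sd} holds and
\[
\lim_{t\to\infty}\frac{W(t)\ln\ln t}{t}=0.
\]
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If the limit is positive, apply Theorem~\ref{thm:neg}(i) with a smaller $\kappa>0$.

For the necessity of Assumption~\ref{as:sd}, take the complete graph and $D=0$. An uncontrollable mode of $d_1-d_2$ is unaffected by the inputs, so it must be asymptotically stable. Adding an unobservable vector $\zeta$ to $x_1(0)$ changes no measurement, message or input, and changes $d_1-d_2$ by $e^{At}\zeta$. This must tend to zero as well.
\end{proof}

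\begin{remark}
The iterated logarithm has the same origin in both theorems. An exponentially small disturbance at time $t$ needs a time proportional to $t$ to grow large, and about $\ln t$ such opportunities occur before $t$. A run of $r$ unsuccessful attempts at agreement has probability exponentially small in $r$. Runs with $r$ of order $\ln\ln t$ therefore keep occurring, and they must fit into a time $o(t)$.
\end{remark}

\section{Distributed TVFT}\label{sec:tvft}
Suppose that agents $1,\dots,M$ are leaders, with $\dot x_l=Ax_l$, $h_l=0$ and no in-neighbors. The followers are to form their pattern around $x_0=\sum_{l=1}^M\beta_lx_l$, where the given $\beta_l>0$ sum to one. Following \cite{yue}, we merge the leaders into one node $0$. In the induced graph signal, $0\to i$ is present when follower $i$ senses all leaders, and then $y_{i0}=\sum_l\beta_ly_{il}$. Edges between followers are unchanged.

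\begin{corollary}[TVFT]
Let Assumption~\ref{as:sd} and (\ref{decay}) hold, let the induced graph signal satisfy Assumption~\ref{as:w}, and let $Ah_i+Bv_i=\dot h_i$ for all followers. If the followers run Algorithm~\ref{alg}, then $\chi(x_i-h_i-x_0)\le-\min\{\lambda,\lambda_0\}$ for every follower and every choice of parents.
\end{corollary}

\begin{proof}
Condition (\ref{feas}) holds with $f=0$, $h_0=0$ and $v_0=0$, and the noise in $y_{i0}$ obeys (\ref{decay}). Node $0$ has no in-neighbors. So Algorithm~\ref{alg} would give it $\mu_0=0$, in agreement with $\dot x_0=Ax_0$, and $\{0\}$ is a permanent root set. Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{sec:ex}
Both examples are analytical applications of the theorems.

\begin{example}[TVF with changing roots]\label{ex1}
Take the agent model of \cite[Example 1]{yue}, now without local state feedback and with one relative output:
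\[
A=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}-2&1\end{pmatrix}.
\]
The transfer function $(s-2)/(s-1)^2$ is unstable and nonminimum phase, and $\lambda_0=\infty$. Any rotating pattern $h_i=\rho_i(\sin(t+\theta_i),\cos(t+\theta_i))^T$ satisfies (\ref{feas}) with $v_i=(0,-2)h_i$.

On each interval $[m^2,(m+1)^2)$, let the edges of an arbitrary DST appear one at a time, for equal durations. The tree and its root may change with $m$. Then $W(t)=4\sqrt t+4$ is a valid window. Without perturbations, Algorithm~\ref{alg} reaches the exact formation in finite time with probability one, for every $N$.
\end{example}

\begin{example}[The threshold]
For the agents of Example~\ref{ex1}, let $\|w_i(t)\|\le e^{-t}$ and $\nu_{ij}=0$. With the window $t/(\ln\ln t)^{1.01}$, Theorem~\ref{thm:main} gives $\chi(E)\le-1$ almost surely for every $N$. With the window $t/\ln\ln t$, Theorem~\ref{thm:neg}(i) applies with $a=\lambda=\kappa=1$. For $N\ge21$, every admissible controller then has a scenario in which $E$ is almost surely unbounded.
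\end{example}

\section{Conclusions}\label{sec:con}
Identical stabilizable and detectable agents with a known model and a common clock can reach any feasible TVF without a known, fixed or instantaneous spanning tree. Under exponentially decaying perturbations, windows $o(t/\ln\ln t)$ suffice with probability one. For exponentially unstable agents with relative measurements, this order is sharp over networks of all sizes, and randomization is necessary. Model uncertainty, unsynchronized clocks and the critical constant $\kappa$ for a given $N$ are left open.

\appendix[Proof of Lemma \ref{lem:chain}]
Fix the controller, seed, initial state and scenario on $[0,\sigma)$. The list constructed below depends on none of them. An agent \emph{confuses} two scenarios up to time $t$ if its state and everything it has received agree in both up to $t$. By Definition~\ref{def:adm}, an agent that is undisturbed keeps confusing them over an interval in either of two situations:
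\begin{enumerate}
\item[(a)] it has no in-neighbor in either scenario;
\item[(b)] it has the same single in-neighbor in both, and that agent confuses them throughout the interval.
\end{enumerate}
Write $X[i]$ for the scenario $X$ followed by $N-3$ sweeps $\Sigma_i$. The proof has three steps.

\emph{Step 1) If $\{i,j,l\}=\{1,2,3\}$, then agent $l$ confuses $X[i]$ and $X[j]$.} We show that after $m\le N-3$ sweeps, agent $l$ and agents $4+m,\dots,N$ confuse them. This is clear for $m=0$. Suppose that it holds for some $m<N-3$, and consider the next sweep.

Agent $l$ senses only agent $N$, in the first slot, during which agent $N$ has no in-neighbor. An agent $e\ge5+m$ senses only agent $e-1$, and does so before agent $e-1$ has had any in-neighbor in this sweep. In both cases (a) applies to the sensed agent up to the end of that slot. So (a) and (b) apply to the sensing agent over the whole sweep. This completes the induction.

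\emph{Step 2) Construction of the list.} A \emph{chain} is a list $X_1,\dots,X_J$ of scenarios of equal duration, with labels $i_0,\dots,i_J\in\{1,2,3\}$, such that:
\begin{itemize}
\item $i_0=i_J=1$, and consecutive labels differ;
\item agent $i_m$ confuses $X_m$ and $X_{m+1}$ for $1\le m<J$.
\end{itemize}
On $[\sigma,\sigma+1)$, let $X_1$ and $X_2$ have no edges. Let $X_1$ be undisturbed, and let $X_2$ have $w_1(t)=e^{A(t-\sigma)}\eta$. By (a), the labels $1,2,1$ make this a chain.

Given a chain, replace each $X_m$ by the pair $X_m[i_{m-1}]$, $X_m[i_m]$. Between them put the label in $\{1,2,3\}\setminus\{i_{m-1},i_m\}$, which is valid by Step 1. The old label $i_m$ now separates $X_m[i_m]$ from $X_{m+1}[i_m]$. It remains valid by (a), since agent $i_m$ has no in-neighbor in $\Sigma_{i_m}$. After $r$ such doublings we have a chain with $J=2^{r+1}$ on $[\sigma,\sigma')$, and property 1) holds.

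\emph{Step 3) The error bound.} In $X_1$ and $X_J$, agent $1$ has no in-neighbor from time $\sigma$ on, so it applies the same input in both. Of these two, only $X_J$ has the disturbance. Let $d_i^m$ denote $d_i(\sigma')$ in $X_m$. Then
\[
d_1^J-d_1^1=\int_\sigma^{\sigma+1}e^{A(\sigma'-t)}e^{A(t-\sigma)}\eta\,dt=e^{A(\sigma'-\sigma)}\eta.
\]
Since $d_{i_m}^m=d_{i_m}^{m+1}$ for $1\le m<J$, we also have
\[
d_1^J-d_1^1=\sum_{m=1}^J\big(d_{i_m}^m-d_{i_{m-1}}^m\big).
\]
One of the $J$ terms has norm at least $\|e^{A(\sigma'-\sigma)}\eta\|/J$. That norm is at most $E(\sigma')$ in the corresponding scenario, which proves (\ref{lower}).

\end{document}
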